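# Dual Iteration through DPO Can Follow Any Vector Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative dual-based alignment is analyzed as descent on a convex dual function, but its policy step is implemented by direct preference optimization (DPO) on pseudo preferences. We ask which multiplier dynamics this implementation can produce, and show that it can approximate every smooth vector field. This holds with unlimited data, an exactly solved convex DPO problem, and an arbitrarily small parametrization gap. With three constraints, every checkpoint of a bounded run started at the optimal multiplier can violate a constraint by a fixed amount. With at most two constraints, a bounded run with small steps always visits nearly feasible checkpoints.

We then locate the onset of this behavior. Let $\rho$ measure the correlation between the utilities and the model's features, and let $\kappa$ bound the spread of the likelihood ratios to the reference model. Arbitrary dynamics occur, up to a time scale, whenever $\rho<(\kappa-1)/(\kappa+1)$. Above this value, up to an $O(\beta^2)$ correction in the KL weight $\beta$, small steps are contractions. Finally, no continuous training rule responds monotonically to the multiplier unless the closure of its policy class is convex.

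## 1 Introduction

Constrained alignment trains a large language model (LLM) to maximize one reward while meeting thresholds on other utilities, such as safety [3]. Dual methods attach a multiplier to each utility and train on the combined reward. One-shot alignment computes the multipliers once, in the distribution space [2].

Zhang et al. [1] propose a multi-shot method, CAID, which retrains the model and raises the multiplier of each violated constraint. Building on constrained learning theory [6], they show that Lagrangian maximizers at optimal multipliers have reward and utility errors $O(\sqrt\nu)$, where $\nu$ is the parametrization gap. The iteration is justified because the constraint slack of a Lagrangian maximizer is a subgradient of a convex function. Their implementation, MoCAID [1, Algorithm 2], instead labels response pairs with a synthetic Bradley–Terry model and runs DPO [4], as in [2, 5]. The analysis in [1] accommodates an inexact policy step by assuming that it nearly maximizes the Lagrangian.

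DPO is known to differ from reward maximization on restricted classes. Closest to our work, Gopalan et al. [9] show that misspecified DPO can reverse preferences and lower the expected reward. Song et al. [10] show that it requires coverage, and Ge et al. [11] find violations of Pareto optimality for linear reward fitting. These results concern one training run. Oscillations across iterations have been attributed to simultaneous primal-dual updates, where optimism restores convergence [7, 8], or to feeding the policy back into the sampling distribution [12]. Neither mechanism is present when DPO is solved exactly on a fixed pair distribution. This leaves the following question.

> *Which dynamics can the multipliers follow when **the policy step is DPO on pseudo preferences**?*

The answer resembles the Sonnenschein–Mantel–Debreu theorem, according to which price adjustment in an exchange economy can be essentially arbitrary [13]; see [14] for an analogue in games. Here a single learner with a convex loss suffices.

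**Contribution.** We describe the possible dynamics and the conditions that rule out the harmful ones.

- The dual update of MoCAID can approximate any smooth field, together with any number of its derivatives, however small $\nu$ is (Theorem 1).
- Three constraints are necessary and sufficient for a bounded run with small steps to stay uniformly infeasible (Theorem 2).
- Under bounded likelihood ratios, the worst case passes from contraction to arbitrary dynamics at an explicit threshold, which is sharp as $\beta\to0$ (Theorem 3).
- For every continuous training rule, raising a multiplier can lower its utility by nearly the non-convexity of the policy class (Theorem 4).

## 2 Preliminaries

Section 2.1 recalls the setting of [1]. Section 2.2 defines the vector field that drives MoCAID.

### 2.1 Constrained alignment problem

Prompts $x$ and responses $y$ range over finite sets. The prompt distribution $\mathcal D$ and the reference policy $\pi_{\rm ref}$ have full support. Both $\mathbb E_\pi$ and $\mathrm{KL}$ include an average over prompts. Given a reward $r$, utilities $g=(g_1,\dots,g_m)$ and thresholds $b$, put $h=g-\mathbb E_{\pi_{\rm ref}}g-b$. The problem is

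$$
P^\star=\max_\pi\ \mathbb E_\pi r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})\quad\text{subject to}\quad \mathbb E_\pi h\ge0 .
$$

Its Lagrangian is $L(\pi,\lambda)=\mathbb E_\pi[r+\lambda^\top h]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. Writing $R_\lambda=r+\lambda^\top g$, the maximizer over all policies is $\pi^\star(\lambda)\propto\pi_{\rm ref}e^{R_\lambda/\beta}$. The dual function $D(\lambda)=L(\pi^\star(\lambda),\lambda)$ satisfies

$$
D(\lambda)-L(\pi,\lambda)=\beta\,\mathrm{KL}(\pi\|\pi^\star(\lambda)).\tag{1}
$$

The next two assumptions come from [1, Assumptions 1–3].

**Assumption 1 (Regularity).** We have $b\ge0$, and some policy satisfies every constraint strictly. For each prompt, the vectors $g(x,y)$ span $\mathbb R^m$ and include $0$.

**Assumption 2 (Parametrization gap).** For every policy, the model class has a member that is within $\nu$ of it at each prompt, both in $\ell_1$ distance and in the value of the KL divergence to $\pi_{\rm ref}$.

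Under Assumption 1, $D$ has a positive definite Hessian and a unique minimizer $\lambda^\star\ge0$. This is the one-shot multiplier, which [1] uses as a warm start. Under Assumption 2, the class contains policies with $L(\pi,\lambda^\star)\ge D(\lambda^\star)-O(\nu)$. By (1) and Pinsker's inequality, all such policies violate the constraints by at most $O(\sqrt\nu)$.

### 2.2 Dual field of pseudo preference optimization

We use log-linear classes, for which DPO is a convex problem. Let $V$ be a linear space of functions of $(x,y)$ that contains all functions of $x$ alone. The class consists of the policies $\pi_f\propto\pi_{\rm ref}e^{f/\beta}$ with $f\in V$.

Draw $x\sim\mathcal D$ and independent $y,y'\sim\pi_{\rm ref}(\cdot|x)$, and write $\Delta f=f(x,y)-f(x,y')$. MoCAID labels $y$ as preferred with probability $\sigma(\Delta R_\lambda)$, where $\sigma$ is the sigmoid. Its population DPO loss is

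$$
\ell(f,\lambda)=\mathbb E\big[\log(1+e^{\Delta f})-\sigma(\Delta R_\lambda)\,\Delta f\big].\tag{2}
$$

Modulo functions of $x$, this loss is coercive with positive definite Hessian. It therefore has a unique minimizer $f_\lambda\in V$, which is smooth in $\lambda$. Let $\pi_\lambda=\pi_{f_\lambda}$. The *dual field* and the MoCAID iteration are

$$
u(\lambda)=\mathbb E_{\pi_\lambda}h,\qquad \lambda(t+1)=\big[\lambda(t)-\eta\,u(\lambda(t))\big]_+ .\tag{3}
$$

We call $\pi_{\lambda(t)}$ a *checkpoint*. In [1], the very first step uses $\pi_{\rm ref}$, which only moves the starting point by $\eta b$.

Modulo functions of $x$, we use the inner product $\langle f,f'\rangle=\frac12\mathbb E[\Delta f\Delta f']$ and its norm $\|\cdot\|$. This is the average within-prompt covariance under $\pi_{\rm ref}$. Let $\mathsf P$ be the orthogonal projection onto $V$. Euclidean length is denoted by $|\cdot|$.

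**Lemma 1 (The parametrization gap does not restrict the dual field).** Take a log-linear instance with one prompt and any $\nu>0$. By splitting each response into finitely many copies, we obtain a log-linear instance that satisfies Assumption 2 and has the same $D$ and $u$. Its policies $\pi_{\rm ref}$, $\pi^\star(\lambda)$ and $\pi_\lambda$ are the original ones spread evenly over copies. The projections $\mathsf Pr$ and $\mathsf Pg_i$ are unchanged.

The proof is in Appendix A. Lemma 1 lets us send $\nu$ to zero while keeping the distribution-space problem and the entire MoCAID trajectory fixed.

## 3 Dual Dynamics and Convergence Analysis

Section 3.1 proves universality, and Section 3.2 applies it to feasibility. Section 3.3 gives the threshold for convergence. Section 3.4 considers training rules other than DPO. Throughout, $K=[0,1]^m$.

### 3.1 Universality of the dual field

**Theorem 1 (Universality).** Fix $\beta>0$, a smooth map $F:\mathbb R^m\to\mathbb R^m$, a point $\lambda^\circ\in(0,1)^m$, an integer $k\ge0$ and $\varepsilon>0$. For every $\nu>0$, there is a log-linear instance with one prompt that satisfies Assumptions 1 and 2 and has

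$$
\|u-F\|_{C^k(K)}\le\varepsilon,\qquad \lambda^\star=\lambda^\circ,\qquad \|r-\mathsf Pr\|\le\varepsilon,\qquad \|g_i-\mathsf Pg_i\|\le\varepsilon .
$$

Moreover, $|r|\le1$, $|g_i|\le2+\max_K|F_i|$ and $0\le b_i\le1$. The function $D$ does not depend on $\nu$.

Appendix B.1 gives the construction. The slack of an exact Lagrangian maximizer is a monotone function of $\lambda$, whereas Theorem 1 leaves $u$ with no such structure. Since hyperbolic periodic orbits and horseshoes persist under $C^1$ perturbations, the flow $\dot\lambda=-u(\lambda)$ can have attracting cycles when $m\ge2$ and can be chaotic when $m\ge3$. This does not contradict the theorems of [1]. It shows that a small parametrization gap does not make DPO an approximate Lagrangian maximizer.

### 3.2 Feasibility of checkpoints

A run that fails to converge may still contain a feasible checkpoint. Whether it must depends on the number of constraints.

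**Theorem 2 (Two versus three constraints).**

(a) Let $m\le2$. Consider a bounded run of (3) with constant stepsize $\eta$, for any field $u$ that is $L_u$-Lipschitz and satisfies $|u|\le U$ on the iterates. Then

$$
\liminf_{t\to\infty}\ \max_i\big(-u_i(\lambda(t))\big)\le2\eta L_uU .
$$

(b) Let $m=3$. For all $\beta,\nu>0$, there is a log-linear instance satisfying Assumptions 1 and 2, with $|r|\le1$ and $|g_i|\le4$, that has the following property. Every MoCAID run started at $\lambda^\star$, with any stepsizes $\eta_t\in(0,1/100]$, stays in $K$ and satisfies

$$
\min_i u_i(\lambda(t))\le-\tfrac13\qquad\text{for all }t .
$$

We prove Theorem 2 in Appendix B.2. Part (a) is a discrete argument of Poincaré–Bendixson type and uses nothing about the trainer beyond the stated bounds. The experiments in [1] have one or two constraints, so they lie on this side of the divide.

In part (b), near-maximizers of the Lagrangian at the same starting multiplier have violation $O(\sqrt\nu)$, with a constant independent of $\nu$. For constant $\eta$, the uniform mixture of the DPO checkpoints also becomes feasible in the limit, since the slacks telescope. No individual checkpoint comes close.

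### 3.3 Threshold between convergence and universality

The proof of Theorem 1 uses responses that the reference model rarely generates. We now bound the likelihood ratios and ask how much misspecification can be tolerated.

**Assumption 3 (Fit and coverage).** There are $\rho\in(0,1]$ and $\kappa>1$ such that

$$
\|\mathsf P(v^\top g)\|\ge\rho\,\|v^\top g\|\quad\text{for all }v\in\mathbb R^m,
\qquad
\max_{x,y}\frac{\pi}{\pi_{\rm ref}}\le\kappa\min_{x,y}\frac{\pi}{\pi_{\rm ref}} .
$$

The second condition holds for both $\pi=\pi_\lambda$ and $\pi=\pi^\star(\lambda)$, for all $\lambda\in K$.

Thus the features explain at least a fraction $\rho^2$ of the variance of each combination of utilities.

**Theorem 3 (Threshold).** Let $\delta=(\kappa-1)/(\kappa+1)$.

(a) Let Assumptions 1 and 3 hold, and suppose that

$$
\gamma:=\rho(\rho-\delta)-2\sinh^2\!\big(\tfrac\beta2\log\kappa\big)>0 .
$$

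Then $v^\top\nabla u(\lambda)v\ge\frac{\gamma}{2\beta}\|v^\top g\|^2$ for all $v$ and all $\lambda\in K$. For sufficiently small $\eta$, every run that stays in $K$ converges geometrically to the same point $\bar\lambda$. The policy $\pi_{\bar\lambda}$ is feasible, and its objective value is at least $P^\star-\beta\,\mathrm{KL}(\pi_{\bar\lambda}\|\pi^\star(\bar\lambda))$.

(b) Suppose that $\rho<\delta$, and take any $\beta,F,\lambda^\circ,k,\varepsilon$ as in Theorem 1. There is $c>0$ such that, for every $\nu>0$, some log-linear instance with one prompt satisfies Assumptions 1–3 and

$$
\|u/c-F\|_{C^k(K)}\le\varepsilon,\qquad|\lambda^\star-\lambda^\circ|\le\varepsilon .
$$

The two parts are proved in Appendices B.3 and B.4. For fixed $\kappa$, they place the transition at $\rho=\delta+O(\beta^2)$. For example, take the value $\beta=0.1$ used in [1] and $\kappa=10$. Then $\rho\ge0.85$ gives contraction, while $\rho<9/11\approx0.818$ permits arbitrary dynamics.

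The factor $c$ rescales time and the size of the violations, and it does not depend on $\nu$. The constant $\delta$ is the one in Wielandt's inequality [16]. The underlying mismatch, a projection under one distribution evaluated under another, also drives divergence in off-policy temporal-difference learning [15].

### 3.4 Monotonicity of other training rules

One might try to restore monotonicity by changing the loss, the labels or the pair distribution. To cover all such changes, call any map $T$ from reward functions to full-support policies a *trainer*, and let $\mathcal C$ be its range. The trainer is:

- *monotone* if $\mathbb E_{T(r+g)}g\ge\mathbb E_{T(r)}g$ for all scalar functions $r,g$;
- *exact* if $T(\beta\log(q/\pi_{\rm ref}))=q$ for all $q\in\mathcal C$.

Identify a policy with the joint law of $(x,y)$, and measure the non-convexity of the class by

$$
N(\mathcal C)=\sup_{q\in\operatorname{conv}\mathcal C}\ \inf_{p\in\mathcal C}\|p-q\|_1 .
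$$

**Theorem 4 (Continuity versus monotonicity).** Let $T$ be a continuous trainer.

(a) For every $\varepsilon>0$, there are $r$, $g$ and $\lambda>0$ with $|g|\le1$ and

$$
\mathbb E_{T(r+\lambda g)}\,g\ \le\ \mathbb E_{T(r)}\,g-N(\mathcal C)+\varepsilon .
$$

(b) If $T$ is monotone and exact, then $T(R)$ maximizes $\mathbb E_\pi R-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ over $\mathcal C$ for every $R$.

The proof, in Appendix B.5, adapts Minty's arguments for monotone operators [17]. Part (a) is a quantitative form of the fact that the range of a maximal monotone operator has convex closure.

As an example, let $\mathcal C$ generate $n$ i.i.d. binary tokens with a trainable bias. For large $n$, an even mixture of many distinct biases has little overlap with any single bias, so $N(\mathcal C)\to2$. For every continuous trainer with this range, raising a multiplier can then move its utility from almost $+1$ to almost $-1$. Exact Lagrangian maximization avoids this by jumping between policies.

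## 4 Conclusion

Dual iteration through DPO need not be a descent method. Its update can approximate any smooth field, and with three constraints all its checkpoints can be far from feasible. A small parametrization gap does not prevent this. Contraction follows instead when the fit of the utilities is good enough relative to the distribution shift, and our threshold for this is sharp as $\beta\to0$.

**Limitations:** The constructions are worst cases, and we make no claim about how often they arise in trained LLMs. The results on DPO concern its population loss on log-linear classes. For fixed $\beta$, Theorem 3 leaves an interval of values of $\rho$ undecided, and the scale $c$ can be very small. The positive results assume that the run stays in a bounded region.

**Broader impacts:** A larger safety multiplier does not by itself certify a safer model. Constraints should be evaluated on the checkpoint that is deployed.

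---

# Supplementary Materials

## A Proof of Lemma 1

Replace $y$ by copies $(y,j)$, $j=1,\dots,J$. Each copy has reference probability $\pi_{\rm ref}(y)/J$ and the same values of $r$ and $g$ as $y$. Put

$$
\bar f(y)=\frac1J\sum_jf(y,j),\qquad V'=\{f:\bar f\in V\}.
$$

This leaves $D$ and Assumption 1 unchanged. The space $V'$ is the orthogonal sum of $V$ and $\{f:\bar f=0\}$, so the projections of $r$ and $g_i$ are unchanged as well. Jensen's inequality, applied to the two copy indices in (2), gives $\ell(f,\lambda)\ge\ell(\bar f,\lambda)$. Hence the unique DPO minimizer over $V'$ is the original $f_\lambda$, and $u$ is unchanged.

It remains to check Assumption 2. By continuity, it suffices to approximate each full-support policy $\pi$ to within $\nu/2$. Choose a copy index $j$ whose total probability $\alpha$ under $\pi$ is at most $1/J$. Off this index, set $f=\beta\log(\pi/\pi_{\rm ref})$. On it, set

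$$
f(y,j)=-A-\sum_{j'\ne j}f(y,j').
$$

Then $\bar f$ is constant, so $f\in V'$. As $A\to\infty$, the policy $\pi_f$ converges to $\pi^-$, the conditional law of $\pi$ off index $j$. We have $\|\pi-\pi^-\|_1=2\alpha\le2/J$.

Let $\pi^+$ be the conditional law on index $j$, and let $H$ be the binary entropy. Then

$$
\mathrm{KL}(\pi\|\pi_{\rm ref})=(1-\alpha)\,\mathrm{KL}(\pi^-\|\pi_{\rm ref})+\alpha\,\mathrm{KL}(\pi^+\|\pi_{\rm ref})-H(\alpha).
$$

Both divergences on the right lie in $[0,\log(J/p_{\min})]$, where $p_{\min}$ is the least original reference probability. For $J\ge2$, the divergences of $\pi$ and $\pi^-$ therefore differ by at most $J^{-1}\log(J/p_{\min})+H(1/J)$. Both errors tend to zero uniformly in $\pi$. Choose $J$ large, and then $A$ large. ∎

## B Proofs in Section 3

In the constructions, $\pi_{\rm ref}$ is proportional to the stated weights. The space $V$ is spanned by $1$, a scalar feature $\chi$ and the coordinates of a feature $\psi\in\mathbb R^m$. We write $f=\theta_0\chi+\theta^\top\psi$.

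### B.1 Proof of Theorem 1

Apply $\sigma$ coordinatewise. Using a cutoff, choose a smooth map $\tilde F$ on $[0,1]^m$ with $\tilde F(\sigma(\lambda/\beta))=F(\lambda)$ on $K$ and $|\tilde F_i|\le1+\max_K|F_i|$. Its Bernstein polynomials are

$$
B_n(p)=\mathbb E\,\tilde F(\xi/n),\qquad \xi_i\sim\mathrm{Bin}(n,p_i)\text{ independent}.
$$

These converge to $\tilde F$ uniformly, together with all derivatives. Fix $n$ such that $B_n(\sigma(\lambda/\beta))$ is within $\varepsilon/2$ of $F$ in $C^k(K)$. Set

$$
b_i^\circ=\frac{2\sinh(\lambda_i^\circ/\beta)}{1+2\cosh(\lambda_i^\circ/\beta)}\in(0,1).
$$

For a large number $A$, use two groups of responses, with one response for each listed feature value.

| Group | Features $(\chi,\psi)$ | Weight | $r$ | $g$ |
|---|---|---|---|---|
| common | $\{0,1\}\times\{-1,0,1\}^m$ | $1$ | $\chi$ | $\psi$ |
| rare | $(A,\xi)$, $\xi\in\{0,\dots,n\}^m$ | $e^{-A/(2\beta)}\prod_i\binom n{\xi_i}$ | $0$ | $\tilde F(\xi/n)+b^\circ$ |

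Let $b=\mathbb E_{\pi^\star(\lambda^\circ)}g-\mathbb E_{\pi_{\rm ref}}g$. Then $\nabla D(\lambda^\circ)=0$, so $\lambda^\star=\lambda^\circ$. All limits below are as $A\to\infty$.

**Distribution-space problem.** The functions $r$ and $g$ are bounded independently of $A$, so the rare group is negligible under $\pi_{\rm ref}$ and $\pi^\star(\lambda^\circ)$. Hence $\mathbb E_{\pi_{\rm ref}}g\to0$ and $b\to b^\circ$. For large $A$, a common response with $\psi=\mathbf 1$ is strictly feasible, and Assumption 1 holds. Also, $\|r-\chi\|\to0$ and $\|g_i-\psi_i\|\to0$, because $A^2e^{-A/(2\beta)}\to0$.

**DPO solution.** On compact sets of $(\theta_0,\theta,\lambda)$, pairs involving a rare response contribute $O(A^{j+1}e^{-A/(2\beta)})$ to each derivative of order $j$ of (2). The loss therefore converges, with all derivatives, to the loss of the common group.

On that group $R_\lambda=\chi+\lambda^\top\psi$, so the limiting loss has the nondegenerate minimizer $(\theta_0,\theta)=(1,\lambda)$. Convexity gives uniform convergence of the minimizers on $K$. Implicit differentiation of the first-order condition upgrades this to convergence in $C^k(K)$.

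**Dual field.** Under $\pi_\lambda$, the unnormalized mass of the common group stays bounded. That of the rare group is

$$
e^{A(\theta_0-1/2)/\beta}\prod_i(1+e^{\theta_i/\beta})^n .
$$

Since $\theta_0\ge3/4$ eventually, the probability of the common group is $O(A^ke^{-A/(4\beta)})$ in $C^k(K)$. Conditionally on the rare group, the $\xi_i$ are independent with laws $\mathrm{Bin}(n,\sigma(\theta_i/\beta))$. Consequently,

$$
u(\lambda)=\mathbb E_{\pi_\lambda}g-\mathbb E_{\pi^\star(\lambda^\circ)}g\ \longrightarrow\ B_n(\sigma(\lambda/\beta))\quad\text{in }C^k(K).
$$

Fix a sufficiently large $A$ and apply Lemma 1. ∎

### B.2 Proof of Theorem 2

**(a)** If $m=1$, add a second coordinate with $u_2=0$. Suppose the claim fails. Then there is $\omega>0$ such that every sufficiently late iterate has a coordinate with $-u_i\ge2\eta L_uU+\omega$. Choose $\zeta>0$ with $\eta(\omega-L_u\zeta)>\zeta$.

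By boundedness, there are late times $s<t$ with $|\lambda(s)-\lambda(t)|\le\zeta$. Form the closed directed polygon

$$
\lambda(s)\to\lambda(s+1)\to\dots\to\lambda(t-1)\to\lambda(s).
$$

Each edge is a step of (3), except that the last differs from a step by at most $\zeta$.

If two edges meet, their starting points are within $2\eta U+\zeta$ of each other. Some index $i$ then has $-u_i\ge\omega-L_u\zeta$ at both starting points. Projection onto the orthant does not decrease coordinates, so both edge vectors have a positive $i$th coordinate. The same argument shows that every edge has a positive coordinate.

Subdivide the edges at all vertices and crossings to obtain a closed walk in a plane graph. This walk contains a directed cycle with distinct vertices. The cycle has at least three vertices, since edges that meet cannot point in opposite directions. It is therefore a simple polygon.

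Give each edge of this polygon its polar angle in $(-\pi/2,\pi)$. Consecutive angles lie either both in $(-\pi/2,\pi/2)$ or both in $(0,\pi)$. Each signed exterior angle thus equals the difference of two consecutive polar angles, and the exterior angles sum to $0$. For a simple polygon they sum to $\pm2\pi$, a contradiction.

**(b)** Let $S$ be the circle of radius $1/4$ centered at $\frac12\mathbf 1$, in the plane through that point orthogonal to $\mathbf 1$. Near $S$, let $p(\lambda)$ be the closest point of $S$, and let $\tau(\lambda)$ be the oriented unit tangent at $p(\lambda)$. On the tube $W=\{\operatorname{dist}(\lambda,S)\le1/20\}\subset(0,1)^3$, define

$$
F(\lambda)=\tau(\lambda)+\lambda-p(\lambda).
$$

Extend $F$ smoothly with $|F|\le2$. Apply Theorem 1 with $\lambda^\circ\in S$ to obtain $|u-F|\le1/50$ on $K$. For $\lambda\in W$,

$$
\lambda-\eta u=(p-\eta\tau)+(1-\eta)(\lambda-p)-\eta(u-F).
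$$

Since $\operatorname{dist}(p-\eta\tau,S)=\sqrt{1/16+\eta^2}-1/4\le2\eta^2$, every $\eta\le1/100$ gives

$$
\operatorname{dist}(\lambda-\eta u,S)\le2\eta^2+\frac{1-\eta}{20}+\frac\eta{50}\le\frac1{20}.
$$

Thus $W$ is invariant. It contains both $\lambda^\star$ and $\lambda^\star+\eta b$.

A unit vector in $\mathbb R^3$ with zero coordinate sum has a coordinate at most $-1/\sqrt6$. Applying this to $\tau$, we obtain throughout $W$

$$
\min_iu_i\le-\frac1{\sqrt6}+\frac1{20}+\frac1{50}<-\frac13 .\qquad∎
$$

### B.3 Proof of Theorem 3(a)

Fix $\lambda\in K$ and $v\in\mathbb R^m$. Put $G=v^\top g$, let $\dot f\in V$ be the derivative of $f_\lambda$ in direction $v$, and let $e=\dot f-\mathsf PG$.

**The DPO response is close to a projection.** Differentiating the first-order condition for (2) gives

$$
\mathbb E[w_1\,\Delta\dot f\,\Delta\phi]=\mathbb E[w_2\,\Delta G\,\Delta\phi]\qquad\text{for all }\phi\in V,
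$$

where $w_1=4\sigma'(\Delta f_\lambda)$ and $w_2=4\sigma'(\Delta R_\lambda)$. Assumption 3 bounds $|\Delta f_\lambda|$ and $|\Delta R_\lambda|$ by $\beta\log\kappa$. Hence $w_1,w_2\in[1-q,1]$ with $q=\tanh^2(\frac\beta2\log\kappa)$.

Let $\tilde w_j=w_j-(1-q/2)$, so that $|\tilde w_j|\le q/2$. Taking $\phi=e$ and using $\langle G-\mathsf PG,e\rangle=0$, we get

$$
(1-q)\|e\|^2\le\tfrac12\mathbb E[w_1(\Delta e)^2]=\tfrac12\mathbb E\big[(\tilde w_2\,\Delta G-\tilde w_1\,\Delta\mathsf PG)\,\Delta e\big]\le q\,\|G\|\,\|e\|.
$$

Therefore $\|e\|\le\sinh^2(\frac\beta2\log\kappa)\,\|G\|$.

**Change of measure.** Let $C$ be the average within-prompt covariance under $\pi_\lambda$. Let $w_-$ and $w_+$ be the extreme values of $\pi_\lambda/\pi_{\rm ref}$, and put $\bar w=(w_-+w_+)/2\ge1/2$. A variance is a minimum of second moments, so $w_-\|f\|^2\le C(f,f)\le w_+\|f\|^2$. It follows that

$$
|C(f,f')-\bar w\langle f,f'\rangle|\le\bar w\,\delta\,\|f\|\,\|f'\| .
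$$

Since $\beta\,v^\top\nabla u(\lambda)v=C(G,\dot f)$, we conclude that

$$
\beta\,v^\top\nabla u(\lambda)v\ \ge\ \bar w\big(\|\mathsf PG\|^2-\delta\|G\|\|\mathsf PG\|-2\|G\|\|e\|\big)\ \ge\ \tfrac\gamma2\|G\|^2 .
$$

The last step uses $\|\mathsf PG\|\ge\rho\|G\|$ and $\rho>\delta$.

**Convergence.** By Assumption 1, $\|v^\top g\|^2$ is positive definite in $v$. Hence $u$ is $\mu$-strongly monotone on $K$ for some $\mu>0$. Being smooth, it is also $L_u$-Lipschitz there. The map (3) multiplies distances between points of $K$ by at most $(1-2\eta\mu+\eta^2L_u^2)^{1/2}$, which is less than one for $\eta<2\mu/L_u^2$.

A run that stays in $K$ therefore converges geometrically to a fixed point $\bar\lambda$, and $K$ contains no other fixed point. The fixed-point equation gives $u(\bar\lambda)\ge0$ and $\bar\lambda^\top u(\bar\lambda)=0$. Thus $\pi_{\bar\lambda}$ is feasible, and its objective value equals $L(\pi_{\bar\lambda},\bar\lambda)$. The last claim follows from (1) and $D(\bar\lambda)\ge P^\star$. ∎

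### B.4 Proof of Theorem 3(b)

We use a feature that predicts the utility correctly on a majority of responses and with the opposite sign on the rest. The reward makes the two groups equally likely, so their contributions to $u$ cancel. A small additional set of responses then determines the field.

**Construction.** Choose $\kappa_0\in(1,\kappa)$ with $\delta_0:=(\kappa_0-1)/(\kappa_0+1)>\rho$, and let $\Omega=\beta\log\kappa_0$. A response consists of a sign $\chi\in\{\pm1\}$ and a type. Under $\pi_{\rm ref}$, these are independent and $\mathbb E\chi=\delta_0$. For a small $a>0$, the types are as follows.

| Type | Weight | $\psi$ | $G$ |
|---|---|---|---|
| null | $1$ | $0$ | $0$ |
| signal, one for each $\psi\in\{\pm1\}^m$ | $2^{-m}a^2$ | $\psi$ | $\chi\psi$ |
| probe $j$, finitely many | $a^3p_j$ | $\xi_j\in[-1,1]^m$ | $G_j\in[-1,1]^m$ |
| offset | $a^3A$ | $0$ | $-\chi\mathbf 1$ |

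For $s>0$, set

$$
f_0=-\tfrac\Omega2\chi,\qquad g=sG,\qquad r=f_0-\lambda^{\circ\top}g,\qquad b=-\mathbb E_{\pi_{\rm ref}}g .
$$

Then $h=g$ and $R_\lambda=f_0+z^\top G$, where $z=s(\lambda-\lambda^\circ)$. Under every policy in the class, the sign and the type are independent. The sign is fair when $\theta_0=-\Omega/2$. We choose $s$, the probes, $A$ and $a$ in that order.

**DPO solution.** Up to a positive factor, the loss (2) is

$$
\ell_a=\ell_{\rm null}(\theta_0)+a^2\,\ell_{\rm sig}(\theta_0,\theta,z)+a^3\,\ell_{\rm rest}(\theta_0,\theta,z,a).
$$

All three terms are smooth. The first comes from null–null pairs and has a nondegenerate minimum at $-\Omega/2$. The second comes from signal–null pairs and is coercive in $\theta$, with positive definite Hessian. Let $\vartheta(z)$ minimize $\ell_{\rm sig}(-\Omega/2,\cdot,z)$. This function does not depend on the probes or on $A$.

The system $(\partial_{\theta_0}\ell_a,\ a^{-2}\nabla_\theta\ell_a)=0$ extends smoothly to $a=0$. There its solution is $(-\Omega/2,\vartheta(z))$, and its Jacobian in $(\theta_0,\theta)$ is block triangular with invertible diagonal blocks. By the implicit function theorem, the solution is smooth in $(z,a)$ for $z$ in any compact set and $a$ near zero. For $a>0$, strict convexity identifies it with the DPO minimizer. Its first equation has the form $\ell_{\rm null}'(\theta_0)=a^2\times(\text{a smooth function})$. Hence, in $C^k$ on compact sets,

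$$
\theta_0=-\tfrac\Omega2+O(a^2),\qquad\theta=\vartheta(z)+O(a).\tag{4}
$$

**Choice of $s$.** Let $\chi'$ be an independent copy of $\chi$ under $\pi_{\rm ref}$, and put $d=-\frac\Omega2(\chi-\chi')$. With $\psi$ independent of both signs and uniform on $\{\pm1\}^m$, the equation for $\vartheta$ is

$$
\mathbb E\big[\big(\sigma(d+\vartheta^\top\psi)-\sigma(d+\chi z^\top\psi)\big)\psi\big]=0 .
$$

Thus $\vartheta(0)=0$ and

$$
\nabla\vartheta(0)=\frac{\mathbb E[\chi\sigma'(d)]}{\mathbb E[\sigma'(d)]}\,I=\frac{\delta_0}{4\,\mathbb E[\sigma'(d)]}\,I .
$$

In the numerator, the terms with $\chi\ne\chi'$ cancel because $\sigma'$ is even. This matrix is invertible. Fix $s$ so small that $\Theta(\lambda):=\vartheta(s(\lambda-\lambda^\circ))$ is a diffeomorphism of a neighborhood of $K$ onto its image, and

$$
2\max\{\|\Theta(\lambda)\|_1,\|z\|_1\}<\beta\log(\kappa/\kappa_0)\quad\text{on }K.\tag{5}
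$$

**Choice of the probes.** By (4), $\mathbb E_{\pi_\lambda}\chi=O(a^2)$. The signal and offset types therefore contribute $O(a^4)$ to $u$. The normalizer of the type distribution is $1+O(a^2)$. Hence, in $C^k(K)$,

$$
\frac{u(\lambda)}{sa^3}=\sum_jp_jG_j\,e^{\xi_j^\top\Theta(\lambda)/\beta}+O(a).\tag{6}
$$

On any ball, the $C^k$ closure of the span of the functions $\theta\mapsto e^{\xi^\top\theta/\beta}$, $\xi\in[-1,1]^m$, contains all polynomials. This follows by taking difference quotients in $\xi$ at zero. Polynomials in turn approximate $F\circ\Theta^{-1}$ in $C^k$ near $\Theta(K)$.

Every nonzero vector coefficient can be written as $p_jG_j$ with $p_j>0$ and $G_j\in[-1,1]^m$. We can therefore choose the probes so that the sum in (6) is within $\varepsilon/2$ of $F$ in $C^k(K)$. For small $a$, this gives the required approximation with $c=sa^3$.

**Remaining conditions.** The vector $b$ is a positive multiple of $A\delta_0\mathbf 1-\sum_jp_jG_j$, so we fix $A$ large enough that $b\ge0$. The null and signal types supply the other parts of Assumption 1.

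Under $\pi_{\rm ref}$, the matrices $\operatorname{Cov}(G)$, $\operatorname{Cov}(\psi)$ and $\operatorname{Cov}(G,\psi)$, divided by $a^2$, converge to $I$, $I$ and $\delta_0I$. The correlation of $v^\top g$ with $v^\top\psi\in V$ thus tends to $\delta_0>\rho$, uniformly in $v\ne0$. By (4) and (5), both $f_\lambda$ and $R_\lambda$ have oscillation at most $\beta\log\kappa$ for small $a$. This verifies Assumption 3.

Finally, up to an additive constant and locally uniformly in $\lambda$,

$$
D(\lambda)=\beta a^2\prod_i\cosh(z_i/\beta)+O(a^3).
$$

Since $D$ is convex, $\lambda^\star\to\lambda^\circ$ as $a\to0$. Fix a sufficiently small $a$ and apply Lemma 1, which preserves all these properties. ∎

### B.5 Proof of Theorem 4

Write $p\cdot g=\mathbb E_pg$, and let $n$ be the number of prompt–response pairs.

**(a)** Take any finite mixture $q=\sum_jw_jq_j$ with $q_j=T(r_j)$, and fix $\zeta,\lambda>0$. The map

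$$
g\longmapsto\operatorname{clip}_{[-1,1]}\big((q-T(\lambda g))/\zeta\big),
$$

with coordinatewise clipping, sends $[-1,1]^n$ continuously into itself. Brouwer's theorem gives a fixed point $g$. With $p=T(\lambda g)$, it satisfies $(q-p)\cdot g\ge\|q-p\|_1-n\zeta$. Hence some $j$ has

$$
(q_j-p)\cdot g\ \ge\ \inf_{p'\in\mathcal C}\|q-p'\|_1-n\zeta .
$$

Let $B=\max_j\|r_j\|_\infty$ and $g'=(\lambda g-r_j)/(\lambda+B)$. Then $|g'|\le1$ and $T(r_j+(\lambda+B)g')=p$. Moreover, $\|g'-g\|_\infty\le2B/\lambda$. Choose $q$ to nearly attain $N(\mathcal C)$, then $\zeta$ small and $\lambda$ large. The triple $(r_j,g',\lambda+B)$ has the required property.

**(b)** By part (a), monotonicity forces $N(\mathcal C)=0$, so the closure of $\mathcal C$ contains its convex hull. Write $\phi_q=\beta\log(q/\pi_{\rm ref})$ and $p=T(R)$. For $q\in\mathcal C$, exactness and monotonicity, applied with $r=\phi_q$ and $g=R-\phi_q$, give

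$$
(p-q)\cdot(R-\phi_q)\ge0 .
$$

By continuity, this inequality also holds for the full-support mixture $p+t(q-p)$ in place of $q$. Dividing by $t$ and letting $t\downarrow0$ yields $(p-q)\cdot(R-\phi_p)\ge0$. The objective value of $p$ minus that of $q$ is

$$
p\cdot(R-\phi_p)-q\cdot(R-\phi_q)=(p-q)\cdot(R-\phi_p)+\beta\,\mathrm{KL}(q\|p)\ \ge\ 0 .\qquad∎
$$
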